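# Uniform Directional Differentiability of a Convex Function on Sets without Interior

Claude

*Autonomous unpublished manuscript*

A continuous convex function which is uniformly directionally Fréchet differentiable on a set $S$ is known to be differentiable at the interior points of $S$. In superreflexive spaces we determine all pairs $x\in S$ for which this conclusion holds. We then suppose that the remainder is uniformly quadratic on $S$ and that the function is not differentiable at $x$. In finite dimensions this is possible exactly when $S$ lies, near $x$, in a $C^{1,1}$ hypersurface. In Hilbert space $S$ lies near $x$ in a hypersurface whose normal has modulus of continuity $O(t\sqrt{\log(1/t)})$. An example in every separable infinite dimensional Banach space shows that $O$ cannot be replaced by $o$.

*2020 Mathematics Subject Classification:* Primary 26B25, 46G05; Secondary 46B20, 54C65

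## 1. Introduction

Gregory [8] related directional Fréchet differentiability of a convex function to upper semicontinuity of its subdifferential. At a single point this property allows a corner, but uniformity on a large set does not. Franchetti and Payá [7, Prop. 4.1] proved that a norm having it uniformly on the unit sphere is uniformly smooth. Chakrabarty, Shunmugaraj and Zălinescu [5, Th. 3.2] showed that a continuous convex function having it uniformly on $S$ is Fréchet differentiable on $\operatorname{int}S$. Our purpose is to find how far the condition $x\in\operatorname{int}S$ can be weakened.

Much is known about corners when no uniformity is assumed. Zajíček [15] proved that in a separable Banach space the points of Gâteaux nondifferentiability are covered by countably many delta-convex hypersurfaces. Alberti [1] obtained coverings in $\mathbb R^n$ by countably many $C^2$ manifolds, up to negligible sets. A single smooth manifold along which the subdifferential is continuous appears as a hypothesis in the theory of partial smoothness of Lewis [11]. Here $S$ is arbitrary, and a single manifold is part of the conclusion.

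We first show that, in a superreflexive space, the only obstruction to differentiability comes from a maximum of smooth convex functions which agree on $S$ near $x$ (Theorem 3.1). This description fails in $c_0$.

Our main results concern the regularity of the manifold containing $S$ near a corner. In Hilbert space a uniform remainder $O(t^{1+\alpha})$ with $0<\alpha<1$ gives a $C^{1,\alpha}$ manifold. For $\alpha=1$ one gets $C^{1,1}$ in finite dimensions (Theorem 5.1), and the modulus $t\sqrt{\log(1/t)}$ in Hilbert space (Theorem 5.2). Theorem 6.1 provides the matching lower bound.

Both bounds rest on results about selections. The bounded closed convex subsets of an infinite dimensional space are known to admit no Lipschitz selector (see Przesławski and Yost [13]). This does not settle our problem, because our multifunctions are defined on subsets of a Hilbert space, where Kirszbraun's theorem is available. In Section 4 we find the optimal modulus for selections of Lipschitz multifunctions with closed convex values in a Hilbert space, defined on bounded subsets of a Hilbert space.

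## 2. Notation and preliminary results

Throughout, $X$ is a real Banach space with unit sphere $S_X$, and $\Lambda(X)$ is the class of proper convex functions on $X$. We write $d(p,K)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance, and $\operatorname{aff}K$ for the affine hull. Products of Hilbert spaces carry the Hilbert norm.

For $f\in\Lambda(X)$ continuous at the points of a nonempty set $S\subset\operatorname{dom}f$, put
$$\rho_{f,S}(t):=\sup\{f(y+h)-f(y)-f'(y,h)\mid y\in S,\ \|h\|\le t\}.$$
Then $f$ is *uniformly directionally Fréchet differentiable on* $S$ if $\rho_{f,S}(t)=o(t)$ as $t\downarrow0$. In this case $f$ is Fréchet differentiable at $x\in S$ exactly when $\partial f(x)$ is a singleton.

We say that $f$ has *remainder $o(t)$ on $S$ near* $x\in S$ if $f$ is finite and continuous at $x$ and $\rho_{f,S\cap U}(t)=o(t)$ for some neighborhood $U$ of $x$. Remainder $O(t^{1+\alpha})$ is defined likewise.

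The set $S$ *lies near $x$ in a $C^{1,\omega}$ manifold of codimension* $k$ if there are differentiable functions $F_1,\dots,F_k$ on a neighborhood $U$ of $x$ which vanish on $S\cap U$, have linearly independent gradients at $x$, and satisfy $\|\nabla F_i(y)-\nabla F_i(z)\|\le C\omega(\|y-z\|)$ on $U$. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$. We put
$$\omega_*(t):=t\sqrt{\log(1/t)}\qquad(0<t\le 1/e),$$
with $\omega_*(0):=0$, and continue $\omega_*$ along its tangent at $1/e$. It is concave and increasing.

The first lemma uses the reflection argument from the proof of Gregory's theorem in [5, Th. 2.1].

**Lemma 2.1.** *Let $f$ and $S$ be as above, $\rho:=\rho_{f,S}$, $y,z\in S$ and $t:=\|y-z\|>0$. Then*
$$0\le f(y)-f(z)-\langle y-z,p\rangle\le\rho(2t)\quad\forall p\in\partial f(z),\tag{1}$$
$$d_H(\partial f(y),\partial f(z))\le\rho(2t)/t.\tag{2}$$

*Proof.* Let $\varepsilon\ge 0$ be the middle term of (1), and let $h:=z-y$. Since $\langle h,p\rangle\le f(y+2h)-f(y+h)$,
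$$\varepsilon\le f(y+2h)-2f(y+h)+f(y)\le f(y+2h)-f(y)-2f'(y,h)\le\rho(2t).$$
For $\|v\|\le2t$ it follows that
$$\langle v,p\rangle\le f(y+v)-f(y)+\varepsilon\le f'(y,v)+2\rho(2t).$$
By separation, $d(p,\partial f(y))=\sup_{\|u\|\le1}[\langle u,p\rangle-f'(y,u)]\le\rho(2t)/t$. Interchanging $y$ and $z$ gives (2). □

Our examples will be obtained from the following lemma.

**Lemma 2.2.** *Let $\emptyset\ne S\subset X$ and $\varphi:S\to\mathbb R$. Let $L(y)$, $y\in S$, be uniformly bounded nonempty $w^*$-compact convex subsets of $X^*$. Assume that for some $c>0$*
$$\varphi(y)-\varphi(z)-\langle y-z,p\rangle\ge c\,d(p,L(y))^2\quad\forall y,z\in S,\ \forall p\in L(z).\tag{3}$$
*Then there is a Lipschitz convex $f:X\to\mathbb R$ with $\partial f=L$ on $S$ and $\rho_{f,S}(t)\le t^2/(4c)$.*

*Proof.* Put $f(v):=\sup\{\varphi(z)+\langle v-z,p\rangle\mid z\in S,\ p\in L(z)\}$. For $y\in S$ and $h\in X$, (3) gives
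$$0\le f(y+h)-\varphi(y)-\max_{p\in L(y)}\langle h,p\rangle\le\sup_{d\ge0}(d\|h\|-cd^2)=\|h\|^2/(4c).$$
All the assertions follow. □

## 3. Sets on which uniformity implies differentiability

**Theorem 3.1.** *Let $X$ be superreflexive, $x\in S\subset X$ and $k\ge1$. The following assertions are equivalent:*

(i) *some $f\in\Lambda(X)$ has remainder $o(t)$ on $S$ near $x$, and $\dim\partial f(x)\ge k$;*

(ii) *there are convex functions $g_0,\dots,g_k:X\to\mathbb R$ with uniformly continuous gradients which coincide on $S$ near $x$, and such that $\nabla g_0(x),\dots,\nabla g_k(x)$ are affinely independent.*

*Proof.* (ii) ⇒ (i) Take $f:=\max_i g_i$. Where all the $g_i$ coincide, $f'(y,h)=\max_i\langle h,\nabla g_i(y)\rangle$. So the remainder of $f$ there is at most the largest remainder of the $g_i$, and $\partial f(x)$ is a $k$-simplex.

(i) ⇒ (ii) We may assume that the norm is uniformly convex and uniformly smooth (see [6, Ch. IV]). Shrinking $S$, we may also assume that $S$ and $\partial f(S)$ are bounded and $\rho_{f,S}(t)=o(t)$.

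Fix $p\in\partial f(x)$, and let $s(y)$ be the point of $\partial f(y)$ nearest to $p$. If $d_H(\partial f(y),\partial f(z))\le\varepsilon$, then
$$\|s(z)-p\|\le\|s(y)-p\|+\varepsilon,\qquad \|\tfrac12(s(y)+s(z))-p\|\ge\|s(y)-p\|-\varepsilon .$$
By (2) and the uniform convexity of $X^*$, the map $s$ is uniformly continuous on $S$.

Put $N:=\|\cdot\|^2$, $\varphi:=f+N$ and $P:=s+\nabla N$. The map $P$ is bounded and uniformly continuous on $S$. The quantity
$$B(y,z):=\varphi(y)-\varphi(z)-\langle y-z,P(z)\rangle\qquad(y,z\in S)$$
is nonnegative. By uniform convexity, it is bounded away from $0$ when $\|y-z\|$ is. Hence
$$\theta(t):=\sup_{y,z\in S}\big[t\|P(y)-P(z)\|-B(y,z)\big]\qquad(t\ge0)$$
is nonnegative, convex and Lipschitz, and $\theta(t)=o(t)$.

The function $\Theta(t):=\int_0^t\theta(2r)r^{-1}dr$ majorizes $\theta$. Its derivative is bounded, continuous, nondecreasing and zero at $0$. So $\psi:=\Theta(\|\cdot\|)$ has a uniformly continuous gradient. Define
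$$m(v):=\sup_{y\in S}[\varphi(y)+\langle v-y,P(y)\rangle],\qquad G(v):=\inf_{y\in S}[\varphi(y)+\langle v-y,P(y)\rangle+\psi(v-y)].$$
The definition of $\theta$ gives $m\le G$. Thus the convex envelope $g$ of $G$ satisfies $m\le g\le G$ and is continuous.

The uniform estimate $\psi(v+h)+\psi(v-h)-2\psi(v)\le o(\|h\|)$ passes to the infimum $G$. It passes to $g$ on translating all the points of a convex combination by $\pm h$. Therefore $g$ is uniformly Fréchet differentiable, and $\nabla g$ is uniformly continuous by (2). From $m\le g\le G$ we get $g=\varphi$ and $\nabla g=P$ on $S$. In particular $\nabla g(x)=p+\nabla N(x)$.

It remains to apply this construction to $k+1$ affinely independent points $p\in\partial f(x)$. □

The formula for $g$ is that of Azagra, Le Gruyer and Mudarra [2]. The case $k=1$ gives the exact form of the differentiability statement in [5, Th. 3.2] for superreflexive spaces.

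**Corollary 3.2.** *Let $X$ be superreflexive and $x\in S\subset X$. The following assertions are equivalent:*

(i) *every $f\in\Lambda(X)$ with remainder $o(t)$ on $S$ near $x$ is Fréchet differentiable at $x$;*

(ii) *any two convex functions on $X$ with uniformly continuous gradients which coincide on $S$ near $x$ have the same gradient at $x$.*

These conditions can hold for a convergent sequence on a $C^1$ curve.

**Example 3.3.** Let $S\subset\mathbb R^2$ consist of $0$ and the points $z_n=(t_n,s_n):=(1/n,(-1)^n/n^3)$, which lie on the graph of $t^3\cos(\pi/t)$. Suppose that a convex $f$ has remainder $o(t)$ on $S$ near $0$ and is not differentiable at $0$. By (1), $\partial f(0)$ is a vertical segment. After subtracting a linear function, it equals $\{0\}\times[-2\kappa,2\kappa]$ with $\kappa>0$. By (2), for large $n$,
$$f(t_n,s)\ge f(z_n)+\kappa|s-s_n|\quad\forall s\in\mathbb R.$$
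Apply this at the point of $[z_{n+1},z_{n-1}]$ with abscissa $t_n$. By convexity, $\tau_{n-1}-\tau_n\ge\kappa|\sigma_{n-1}-\sigma_n|$, where
$$\sigma_n:=\frac{s_n-s_{n+1}}{t_n-t_{n+1}},\qquad\tau_n:=\frac{f(z_n)-f(z_{n+1})}{t_n-t_{n+1}}.$$
Since $(\tau_n)$ is bounded, $(\sigma_n)$ has bounded variation. This contradicts $\sigma_n\sim2(-1)^n/n$.

Superreflexivity cannot be omitted from Theorem 3.1.

**Example 3.4.** In $c_0\times\mathbb R$ let $S$ consist of the points $(re_n,r^2)$ with $n\ge1$ and $r\in\{0,\frac12,\frac14,\dots\}$. At such a point put $\varphi:=4r^2$ and $L:=\{8re_n^*\}\times[-1,1]$. For distinct points with parameters $r,r'$, the left side of (3) is at least $(r+r')^2/9$, and the distance on the right is at most $8(r+r')$. So Theorem 3.1(i) holds with $x=0$ and $k=1$.

Now let $g$ have a uniformly continuous gradient and vanish on $S$ near $0$. By Hájek's theorem [9], such a gradient on $c_0$ has locally relatively compact range. Hence $g$ is weakly sequentially continuous near $0$, and $g(0,r^2)=0$ for small dyadic $r$. Letting $r\to0$ here and in $g(re_n,r^2)=0$, we get $\nabla g(0)=0$. Thus (ii) fails.

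## 4. Auxiliary results on selections

Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (see [4, Ch. 1]). We combine it with successive approximations in the manner of Michael [12]. For its use in Lipschitz approximation, see [4, Ch. 2].

**Proposition 4.1.** *Let $M$ be a subset of the unit ball of a Hilbert space $H$, with $0\in M$, and let $0<\alpha\le1$. Let $K(y)$, $y\in M$, be nonempty closed convex subsets of a Hilbert space such that $d_H(K(y),K(z))\le\|y-z\|^\alpha$. For each $p\in K(0)$ there is a selection $s$ of $K$ with $\|s-p\|\le3$ on $M$ and*
$$\|s(y)-s(z)\|\le\begin{cases}C_\alpha\|y-z\|^\alpha&\text{if }\alpha<1,\\ C_1\,\omega_*(\|y-z\|)&\text{if }\alpha=1,\end{cases}$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* We construct $\lambda_j$-Lipschitz maps $s_j$ with $d(s_j(y),K(y))\le2^{-j}$, starting from $s_0:=p$ and $\lambda_0:=0$.

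Given $s_j$, put $\delta:=2^{-j}$, and let $u(y)$ be the metric projection of $s_j(y)$ onto $K(y)$. Let $t:=\|y-z\|>0$. Since $d(u(z),K(y))\le t^\alpha$,
$$\langle s_j(y)-u(y),u(z)-u(y)\rangle\le\delta t^\alpha.$$
Add the symmetric inequality and use $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$. This gives
$$\|u(y)-u(z)\|^2\le\lambda_j^2t^2+4\delta t^\alpha.$$
Separating the cases $t^\alpha\le\delta/8$ and $t^\alpha>\delta/8$, we obtain
$$\|u(y)-u(z)\|^2\le\lambda_{j+1}^2t^2+\delta^2/2,\qquad\lambda_{j+1}^2:=\lambda_j^2+4\delta(\delta/8)^{1-2/\alpha}.$$
Let $(e_y)$ be the unit vectors of $\ell_2(M)$. The last inequality says that
$$\Big(y,\frac{\delta}{2\lambda_{j+1}}e_y\Big)\mapsto u(y)$$
is $\lambda_{j+1}$-Lipschitz on a subset of $H\times\ell_2(M)$. Let $\bar u$ be a Kirszbraun extension, and put $s_{j+1}(y):=\bar u(y,0)$. Then $\|s_{j+1}-u\|\le\delta/2$, which completes the step.

Since $\|s_{j+1}-s_j\|\le\frac32\,2^{-j}$, the maps $s_j$ converge to a selection $s$ with $\|s-s_j\|\le3\cdot2^{-j}$. Thus
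$$\|s(y)-s(z)\|\le\lambda_jt+6\cdot2^{-j}\quad\forall j\ge0.$$
Here $\lambda_j=O(2^{j(1/\alpha-1)})$ if $\alpha<1$, and $\lambda_j=\sqrt{32j}$ if $\alpha=1$. Take the least $j\ge 0$ with $2^{-j}\le t^\alpha$. □

After rescaling, the next result shows that $\omega_*$ is optimal in Proposition 4.1. It applies even to selections of the affine hulls, and we shall need this stronger form.

**Proposition 4.2.** *For each $k\ge1$ there are a set $V_k\subset[0,1]^{2^k}\cap2^{-k-1}\mathbb Z^{2^k}$ containing $0$, a Euclidean space $H_k$, and nonempty compact convex sets $K_k(y)\subset H_k$, $y\in V_k$, such that:*

(a) *all the elements of $K_k(y)$ have norm at most $2^{k/2}$;*

(b) $d_H(K_k(y),K_k(y'))\le3\|y-y'\|$ *for all $y,y'\in V_k$;*

(c) *if $s(y)\in\operatorname{aff}K_k(y)$ for all $y\in V_k$, then some $y,y'\in V_k$ satisfy*
$$\|y-y'\|=2^{-k-1},\qquad\|s(y)-s(y')\|\ge\tfrac16\sqrt k\,\|y-y'\|.$$

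*Proof.* We define the objects, and then verify their properties in four facts.

Starting from $G_0:=[0,1]$, put
$$V_k:=G_k\cap2^{-k-1}\mathbb Z^{2^k},\qquad G_{k+1}:=(G_k\times V_k)\cup(V_k\times G_k).$$
Then $G_k$ is a connected finite union of edges of the lattice $2^{-k}\mathbb Z^{2^k}$, and $V_k$ consists of their endpoints and midpoints. For $k\ge1$ write $y=(y_1,y_2)$ with $y_i\in G_{k-1}$. An edge has *type* $i$ if $y_i$ varies along it. In that case $y_i$ runs through a half-edge of $G_{k-1}$. Let $d_k$ be the path metric of $G_k$, and let $\delta_k:=2^{-k-2}$.

A *route* is a piecewise affine path $\gamma:[0,\ell]\to G_k$ of unit speed with $\gamma(0)=0$. Its restriction to $[0,\tau]$ is denoted by $\gamma|\tau$. Put $H_0:=\{0\}$ and $H_k:=H_{k-1}\times H_{k-1}\times\mathbb R^2$. We assign to each route a vector $T_k(\gamma)\in H_k$, starting from $T_0:=0$.

For $k\ge1$, let $\ell_i(\tau)$ be the time spent by $\gamma|\tau$ in edges of type $i$, with $\ell_i(\tau):=0$ for $\tau\le0$. Let $\gamma_i$ be the $i$-th component of $\gamma$, parametrized by arc length. It is a route in $G_{k-1}$. Put
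$$m_i:=\frac{\ell_i(\ell)+\ell_i(\ell-\delta_k)}2,\qquad q_i:=\frac{\ell_i(\ell)-\ell_i(\ell-\delta_k)}2,$$
$$T_k(\gamma):=\big(T_{k-1}(\gamma_1|m_1),\ T_{k-1}(\gamma_2|m_2),\ (q_1,q_2)\big).$$
Thus $\gamma_i$ has length $m_i+q_i$ and is followed with delay $q_i$, while the last component records the delays. Note that $q_i\ge0$ and $q_1+q_2\le\delta_k/2$.

For $y\in G_k$, let $K_k(y)$ be the closed convex hull of the vectors $T_k(\gamma)$ over all routes ending at $y$. By induction $\|T_k(\gamma)\|^2\le2^k-1$, which gives (a).

**Fact 4.3.** *We have $\|T_k(\gamma|\tau)-T_k(\gamma|\sigma)\|\le|\tau-\sigma|$. Consequently $d_H(K_k(y),K_k(y'))\le d_k(y,y')$.*

*Proof.* Let $\sigma<\tau$, and let $a_i,b_i\ge0$ be the increments of $\ell_i$ on $[\sigma,\tau]$ and on $[\sigma-\delta_k,\tau-\delta_k]$. Both $a_1+a_2$ and $b_1+b_2$ are at most $\tau-\sigma$. By induction, the square of the left side is at most
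$$\sum_{i=1}^2\Big[\Big(\frac{a_i+b_i}2\Big)^2+\Big(\frac{a_i-b_i}2\Big)^2\Big]=\frac12\sum_{i=1}^2(a_i^2+b_i^2)\le(\tau-\sigma)^2.$$
For the second assertion, prolong a route ending at $y$ by a shortest path to $y'$.

**Fact 4.4.** *For $y,y'\in G_k$ we have $d_H(K_k(y),K_k(y'))\le\phi_k(\|y-y'\|)$, where $\phi_k(t):=\max\{2t,3t-2^{-k-1}\}$. In particular (b) holds.*

*Proof.* The case $k=0$ is trivial. Let $k\ge1$ and $t:=\|y-y'\|$. Disjoint lattice edges are at distance at least $2^{-k}$. So if $t<2^{-k}$, the points lie on equal or adjacent edges. Then $d_k(y,y')\le2t$, and Fact 4.3 applies.

Let $t\ge2^{-k}$. By Fact 4.3,
$$\|T_k(\gamma)-(T_{k-1}(\gamma_1),T_{k-1}(\gamma_2),0)\|^2\le2(q_1^2+q_2^2)\le\delta_k^2.$$
Every pair of routes ending at $y_1$ and $y_2$ comes from a route ending at $y$: first traverse one whose endpoint is in $V_{k-1}$, and then the other. Therefore
$$d_H\big(K_k(y),\,K_{k-1}(y_1)\times K_{k-1}(y_2)\times\{0\}\big)\le\delta_k,$$
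and likewise for $y'$. Since $\phi_{k-1}(r)/r$ is nondecreasing, induction gives
$$d_H(K_k(y),K_k(y'))\le\Big(\sum_i\phi_{k-1}(\|y_i-y_i'\|)^2\Big)^{1/2}+2\delta_k\le\phi_{k-1}(t)+2^{-k-1}.$$
For $t\ge2^{-k}$ the last expression equals $\phi_k(t)$.

Next define affine subspaces of $H_k$ by $A_0(y):=\{0\}$ and
$$A_k(y):=A_{k-1}(y_1)\times A_{k-1}(y_2)\times B_k(y).$$
Here $B_k(y):=\{2^{-k-3}e_i\}$ if $y$ is the midpoint of an edge of type $i$, and $B_k(y):=\mathbb R^2$ otherwise.

**Fact 4.5.** *If $\gamma$ ends within $d_k$-distance $\delta_k$ of $y$, then $T_k(\gamma)\in A_k(y)$. In particular $\operatorname{aff}K_k(y)\subset A_k(y)$.*

*Proof.* Again we use induction. The endpoint of $\gamma_i|m_i$ is within path distance $q_i+\delta_k\le\delta_{k-1}$ of $y_i$. This takes care of the first two components.

Suppose that $y$ is the midpoint of an edge of type $i$. This edge has length $4\delta_k$, and $\gamma$ starts at a vertex. So $\gamma$ spends its last $\delta_k$ units of time in this edge, and $(q_1,q_2)=\frac12\delta_ke_i\in B_k(y)$.

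**Fact 4.6.** *There is a random pair $(Y,Y')$ of endpoints of a half-edge of $G_k$, distributed as $(Y',Y)$, such that every selection $s$ of $A_k$ on $V_k$ satisfies*
$$\mathbb E\|s(Y)-s(Y')\|^2\ge\frac k{32}\,4^{-k-1}.$$

*Proof.* For $k=0$ any symmetric distribution works. Let $(U,U')$ be the pair for $k-1$. Take $W$ distributed as $U$, and $I$ uniform on $\{1,2\}$, with $(U,U')$, $W$ and $I$ independent. Put
$$(P,P'):=\begin{cases}((U,W),(U',W))&\text{if }I=1,\\((W,U),(W,U'))&\text{if }I=2.\end{cases}$$
This is a symmetrically distributed edge of $G_k$ of type $I$, and *$P$ is independent of $I$*. Let $Q$ be its midpoint. Let $(Y,Y')$ be $(P,Q)$ or $(Q,P)$, according to an independent fair coin.

Write $s=(\bar s,b)$, where $b$ is the $\mathbb R^2$-component. Conditionally on $I$ and $W$, the induction hypothesis applies to the $I$-th component of $\bar s$. By symmetry,
$$\mathbb E\|\bar s(P)-\bar s(Q)\|^2\ge\tfrac14\,\mathbb E\|\bar s(P)-\bar s(P')\|^2\ge\frac{k-1}{32}\,4^{-k-1}.$$
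Moreover $b(Q)=2^{-k-3}e_I$ is independent of $b(P)$. Hence $\mathbb E\|b(P)-b(Q)\|^2$ is at least the variance of $b(Q)$, which is $\frac12\,4^{-k-3}=\frac1{32}\,4^{-k-1}$. Adding the two estimates completes the induction.

Facts 4.5 and 4.6 give (c). □

The accumulation of squared increments over successive scales in Fact 4.6 follows the familiar argument for diamond and Laakso graphs (see [10]). The delays in $T_k$ prevent a corresponding growth of the Lipschitz constant of $K_k$.

## 5. Remainders of power type

We use the following case of the Whitney–Glaeser extension theorem, established for Hilbert spaces by Azagra and Mudarra [3].

*Let $M$ be a subset of a Hilbert space $X$, and let $\omega$ be a continuous, concave, increasing and unbounded function with $\omega(0)=0$. Suppose that $G:M\to X$ satisfies*
$$\|G(y)-G(z)\|\le C\omega(\|y-z\|),\qquad|\langle y-z,G(z)\rangle|\le C\|y-z\|\,\omega(\|y-z\|)\tag{4}$$
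*for all $y,z\in M$. Then there is a differentiable $F:X\to\mathbb R$ with $F=0$ and $\nabla F=G$ on $M$, whose gradient has modulus of continuity at most a multiple of $\omega$.*

**Theorem 5.1.** *Let $x\in S\subset\mathbb R^n$ and $k\ge1$. The following assertions are equivalent:*

(i) *some $f\in\Lambda(\mathbb R^n)$ has remainder $O(t^2)$ on $S$ near $x$, and $\dim\partial f(x)\ge k$;*

(ii) *$S$ lies near $x$ in a $C^{1,1}$ manifold of codimension $k$.*

*Proof.* (ii) ⇒ (i) Take $f:=C\|\cdot\|^2+\max\{0,F_1,\dots,F_k\}$ on a small ball around $x$, with $C$ large, and $f:=\infty$ elsewhere.

(i) ⇒ (ii) Let $M$ be the intersection of $S$ with a small ball around $x$. By (2), $\partial f$ is Lipschitz on $M$. We use generalized Steiner points. For a smooth compactly supported probability density $w$, the map
$$s_w(y):=\int\nabla_uf'(y,u)\,w(u)\,du=-\int f'(y,u)\,\nabla w(u)\,du$$
is a Lipschitz selection of $\partial f$ on $M$.

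The set $\partial f(x)$ is the closed convex hull of its exposed points. Choose $k+1$ affinely independent ones, exposed by $u_0,\dots,u_k$. Densities concentrated near the $u_i$ give selections $s_0,\dots,s_k$ with affinely independent values at $x$. By (1), each $G_i:=s_i-s_0$ satisfies (4) with $\omega(t)=t$. Their extensions define the manifold. □

**Theorem 5.2.** *Let $X$ be a Hilbert space, $x\in S\subset X$ and $0<\alpha\le1$. Suppose that $f\in\Lambda(X)$ has remainder $O(t^{1+\alpha})$ on $S$ near $x$, and that $\dim\partial f(x)\ge k\ge1$. Then $S$ lies near $x$ in a manifold of codimension $k$, of class $C^{1,\alpha}$ if $\alpha<1$ and of class $C^{1,\omega_*}$ if $\alpha=1$.*

*Proof.* Choose affinely independent $p_0,\dots,p_k\in\partial f(x)$, and let $M$ be the part of $S$ within distance $r$ of $x$. For small $r$, (2) gives $d_H(\partial f(y),\partial f(z))\le C\|y-z\|^\alpha$ on $M$, with $C$ independent of $r$.

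After translation and rescaling, Proposition 4.1 provides selections $s_i$ with the required modulus and with $\|s_i(x)-p_i\|\le3Cr^\alpha$. For small $r$ the points $s_i(x)$ are affinely independent. By (1), the maps $G_i:=s_i-s_0$ satisfy (4), and we extend them as before. □

## 6. Optimality of the logarithmic factor

**Theorem 6.1.** *Let $X$ be a separable infinite dimensional Banach space. There are a compact set $S\ni0$ and a Lipschitz convex $f:X\to\mathbb R$ such that:*

(a) *$\rho_{f,S}(t)=O(t^2)$, and $\partial f(0)$ is a nondegenerate segment;*

(b) *if $F$ is $C^1$ near $0$, vanishes on $S$ near $0$, and $\nabla F(0)\ne0$, then*
$$\limsup_{x,x'\to0,\ x\ne x'}\frac{\|\nabla F(x)-\nabla F(x')\|}{\omega_*(\|x-x'\|)}>0.$$

*Proof.* We place rescaled copies of the configurations of Proposition 4.2 along a sequence tending to $0$.

*The set.* Fix $e\in S_X$ and $e^*\in S_{X^*}$ with $\langle e,e^*\rangle=1$, and let $Z:=\ker e^*$. Choose a sequence $(u_j)\subset S_Z$ having every point of $S_Z$ as a cluster point, and $u_j^*\in S_{X^*}$ with $\langle u_j,u_j^*\rangle=1$. Put
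$$r_j:=2^{-j},\qquad c_j:=r_ju_j,\qquad P_j:=2r_ju_j^*.$$

Rescale Proposition 4.2 by setting $M_j:=16^{-j}V_j$ and $D_j(y):=16^{-j}K_j(16^jy)$. Then $D_j$ is $3$-Lipschitz, and distinct points of $M_j$ are at distance at least $t_j:=2^{-5j-1}$. Let $W_j(y)$ be the orthogonal complement of $D_j(y)\times\{1\}$ in $H_j\times\mathbb R$. In the Euclidean space $E_j:=\mathbb R^{2^j}\times H_j\times\mathbb R$ consider the compact set
$$\Sigma_j:=\{(y,\xi)\mid y\in M_j,\ \xi\in W_j(y),\ \|\xi\|\le t_j\}.$$
All the elements of $\Sigma_j$ and of the sets $D_j(y)$ have norm at most $r_j^3$.

By Dvoretzky's theorem (see [4, Ch. 12]) there is a linear map $J_j:\mathbb R^{2^j}\times H_j\to Z$ with $\|v\|\le\|J_jv\|\le2\|v\|$. Extend it to $E_j$ by $J_j(0,0,1):=e$. Then
$$\tfrac13\|z\|\le\|J_jz\|\le3\|z\|,\qquad J_j^*e^*=(0,0,1).$$
By the Hahn–Banach theorem, every $b\in E_j$ equals $J_j^*q$ for some $q\in X^*$ with $\|q\|\le3\|b\|$.

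With $j_0$ to be chosen large, define the compact set
$$S:=\{0\}\cup\bigcup_{j\ge j_0}(c_j+J_j\Sigma_j).$$
For large $j_0$ these pieces are disjoint.

*The function.* Put $\varphi(0):=0$ and $L(0):=[0,e^*]$. For $x=c_j+J_jz$ with $z=(y,\xi)\in\Sigma_j$, put
$$\varphi(x):=r_j^2+\langle J_jz,P_j\rangle+4\|z\|^2,$$
$$L(x):=\{P_j+\tau e^*+q\mid0\le\tau\le1,\ \|q\|\le54r_j^3,\ J_j^*q\in8z+\tau\,(\{0\}\times D_j(y)\times\{0\})\}.$$
These sets are uniformly bounded, convex and $w^*$-compact. Every vector allowed for $J_j^*q$ has norm at most $9r_j^3$, and so has a preimage of norm at most $27r_j^3$. In particular every $\tau\in[0,1]$ occurs.

We verify (3). First let $x=c_j+J_jz$ and $x'=c_j+J_jz'$ belong to the same piece, with $z'=(y',\xi')$. Take $p=P_j+\tau e^*+q\in L(x')$, where $J_j^*q=8z'+\tau(0,a',0)$ and $a'\in D_j(y')$. Choose $a\in D_j(y)$ with $\|a-a'\|\le3\|y-y'\|$. Since $\xi\perp(a,1)$ and $\xi'\perp(a',1)$,
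$$|\langle\xi-\xi',(a',1)\rangle|=|\langle\xi,(a'-a,0)\rangle|\le3t_j\|y-y'\|\le3\|y-y'\|^2.$$
Hence
$$\varphi(x)-\varphi(x')-\langle x-x',p\rangle=4\|z-z'\|^2-\tau\langle\xi-\xi',(a',1)\rangle\ge\|z-z'\|^2.\tag{5}$$

To estimate $d(p,L(x))$ we use Robinson's convex combination argument [14]. Put $R:=54r_j^3$, $\vartheta:=33\|z-z'\|$ and $b:=8z+\tau(0,a,0)$. Since $\|b-J_j^*q\|\le11\|z-z'\|$, the vector $b$ has a preimage $q_1$ with $\|q_1-q\|\le\vartheta$. It also has a preimage $q_2$ with $\|q_2\|\le R/2$. For $\mu:=\vartheta/(\vartheta+R/2)$, the preimage $(1-\mu)q_1+\mu q_2$ has norm at most $R$ and lies within $4\vartheta$ of $q$. Thus $d(p,L(x))\le132\|z-z'\|$. Together with (5), this gives (3) within each piece, with a constant independent of $j$.

Now let $x$ and $x'$ belong to pieces $i\ne j$, where $\{0\}$ is counted as a piece with $r_\infty=0$, $c_\infty=0$ and $P_\infty=0$. For $p\in L(x')$ we have, with absolute implied constants,
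$$\varphi(x)-\varphi(x')-\langle x-x',p\rangle=r_i^2-r_j^2-\langle c_i-c_j,P_j\rangle+O(r_i^3+r_j^3),$$
because $e^*$ vanishes at $c_i$ and $c_j$. The main term is at least $(r_i-r_j)^2\ge(r_i+r_j)^2/9$. Using an element of $L(x)$ with the same $\tau$, we get $d(p,L(x))=O(r_i+r_j)$. So (3) holds on $S$ when $j_0$ is large, and Lemma 2.2 gives (a).

*The lower bound.* Let $F$ be as in (b). Since $F(r_ju_j)=0$ for large $j$, the functional $\nabla F(0)$ vanishes on $Z$. We may therefore assume that $\nabla F(0)=e^*$.

For large $j$ and $y\in M_j$, put $x_y:=c_j+J_j(y,0,0)$. Let $(a(y),\lambda(y))$ be the $(H_j\times\mathbb R)$-component of $J_j^*\nabla F(x_y)$. By continuity of $\nabla F$, for large $j$ we have $\|a(y)\|\le1$ and $\lambda(y)\ge\frac12$ on $M_j$.

Since $F$ vanishes on $c_j+J_j\Sigma_j$, the vector $(a(y),\lambda(y))$ is orthogonal to $W_j(y)$. It thus belongs to the linear span of $D_j(y)\times\{1\}$, and so
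$$s(y):=a(y)/\lambda(y)\in\operatorname{aff}D_j(y).$$
Proposition 4.2(c) yields $y,y'\in M_j$ with $\|y-y'\|=t_j$ and
$$\tfrac16\sqrt j\,t_j\le\|s(y)-s(y')\|\le2\|a(y)-a(y')\|+4|\lambda(y)-\lambda(y')|\le18\|\nabla F(x_y)-\nabla F(x_{y'})\|.$$
Finally $t_j\le\|x_y-x_{y'}\|\le2t_j$ and $\log(1/t_j)\le5j$, whence $\omega_*(\|x_y-x_{y'}\|)\le2t_j\sqrt{5j}$. The quotient in (b) is therefore at least $1/(216\sqrt5)$ at these pairs, which tend to $0$ as $j\to\infty$. □

Theorems 5.1 and 6.1 yield the following characterization.

**Corollary 6.2.** *For a separable Banach space $X$ the following assertions are equivalent:*

(i) *$X$ is finite dimensional;*

(ii) *whenever $f\in\Lambda(X)$ has remainder $O(t^2)$ on a set $S$ near $x\in S$ and is not Fréchet differentiable at $x$, the set $S$ lies near $x$ in a $C^{1,1}$ hypersurface.*

For $X=\ell_2$, Theorems 5.2 and 6.1 show that (ii) becomes true with $C^{1,\omega_*}$ in place of $C^{1,1}$, and remains false with $C^{1,\omega}$ for every $\omega=o(\omega_*)$.
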